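\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Unit interval and co-bipartite graphs are globally synchronizing]{Global synchronization beyond rank-width one: the case of unit interval and co-bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wu and Brandes proved that the homogeneous Kuramoto energy of a connected threshold graph has no nonsynchronized second-order stationary point. Wu later excluded nonsynchronized local minima for all connected networks of rank-width one. We go beyond bounded rank-width. Let $G$ be a connected graph in which every induced subgraph without a split is a unit interval graph or a co-bipartite graph. We prove that every local minimum of its energy is synchronized and that almost every trajectory synchronizes. If $G$ is also chordal, then every second-order stationary point is synchronized. The theorem has a weighted form that includes all connected networks of rank-width one. Its main ingredient is an inequality that second-order stationarity imposes on any two disjoint cliques. We also show that the theorem fails for interval graphs and for graphs covered by three cliques, and that adding a universal vertex can destroy global synchronization. The last fact answers a question of Wu and Brandes.
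\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Whether identical oscillators end up in phase depends on how they are wired together. The usual setting for this question is the model of Kuramoto \cite{Kur}. A \emph{network} on a finite set $V$ is a symmetric, entrywise nonnegative matrix $A$ with zero diagonal. Its edges are the pairs $ij$ with $A_{ij}>0$, and a graph is identified with its adjacency matrix. The homogeneous Kuramoto model
\begin{equation}\label{flow}
\frac{d\theta_i}{dt}=\sum_{j}A_{ij}\sin(\theta_j-\theta_i),\qquad i\in V,
\end{equation}
is the negative gradient flow of the energy
\[
E_A(\theta)=\frac12\sum_{i,j}A_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
\]
A state $\theta\in\R^V$ is \emph{synchronized} if its entries agree modulo $2\pi$. It is a \emph{second-order stationary point} (SOSP) if $\nabla E_A(\theta)=0$ and $\nabla^2E_A(\theta)\succeq0$.

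\begin{definition}
A network is \emph{globally synchronizing} if the solution of \eqref{flow} tends to a synchronized state for Lebesgue almost every initial state. It is \emph{second-order globally synchronizing} if all of its SOSPs are synchronized.
\end{definition}

The second property implies the first. The converse fails for the four-cycle, where $(0,\pi/2,\pi,3\pi/2)$ is an SOSP. Our subject is the following question.
\begin{center}
\textbf{Key question.} \emph{Which structural graph classes force synchronization?}
\end{center}

\subsection{Prior Work and Our Contributions}
One body of work assumes a large minimum degree \cite{Tay,LXB,KST,LZ}. A recent computer-assisted proof of O'Keeffe \cite{OK2} places the critical minimum degree at $0.6929\ldots(n-1)$. Another body of work assumes expansion \cite{ABK}.

A structural approach was taken by Wu and Brandes. They proved that connected threshold graphs are second-order globally synchronizing \cite{WB1}, and then extended this to quasi-threshold graphs \cite{WB2}. The closest result to ours is due to Wu \cite{Wu}: in a connected network of rank-width one over $\R$, every local minimum and every non-flat SOSP is synchronized. The graphs of rank-width at most one are the distance-hereditary graphs. Convergence from almost every initial state is not established in \cite{Wu}.

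All graphs in these three papers can be taken apart completely along cuts of rank one. We allow pieces that have no such cut. A \emph{split} of a network is a partition $V=V_1\sqcup V_2$ with $|V_1|,|V_2|\ge2$ such that the block $A[V_1,V_2]$ has rank at most one (compare \cite{Cun}). A network without a split is \emph{prime}. For a graph $G$ and $m\in(0,\infty)^V$, let $G(m)$ be the network with weight $m_im_j$ on each edge $ij$ of $G$.

\begin{definition}
A network is \emph{basic} if it equals $G(m)$ for some $m$ and some unit interval or co-bipartite graph $G$. It is \emph{admissible} if each of its prime principal submatrices is basic.
\end{definition}

Thus a graph is admissible exactly when each of its prime induced subgraphs is unit interval or co-bipartite. Our main result is the following.

\begin{theorem}\label{main}
Let $A$ be a connected admissible network.
\begin{enumerate}
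\item[(a)] Every local minimum of $E_A$ is synchronized, and $A$ is globally synchronizing.
\item[(b)] If the edges of $A$ form a chordal graph, then $A$ is second-order globally synchronizing.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{classes}
Connected unit interval graphs are second-order globally synchronizing. Connected co-bipartite graphs, and connected networks of rank-width one over $\R$, are globally synchronizing and have no nonsynchronized local minimum.
\end{corollary}

Three features of the theorem deserve comment.

\medskip\noindent
(1) \emph{It is not limited by rank-width.} Threshold and quasi-threshold graphs are chordal and distance-hereditary, so part (b) contains the main theorems of \cite{WB1,WB2}. Part (a) contains the local-minimum statement of \cite{Wu} and adds almost-everywhere convergence. The new classes are much richer. Unit interval graphs have unbounded clique-width \cite{GR}, hence unbounded rank-width \cite{OS}. They model finite-range coupling on a line with arbitrary positions, whereas finite-range coupling on a ring can support stable twisted states \cite{WSG}. In a co-bipartite graph the edges between the two cliques are arbitrary. Graphs in both classes can have vertices of degree one and very sparse cuts.

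\medskip\noindent
(2) \emph{For claw-free graphs it gives an exact answer.} A \emph{blow-up} of a graph is obtained by deleting some vertices and replacing each remaining vertex by a nonempty clique of closed twins.

\begin{theorem}\label{claw}
Let $G$ be claw-free. All connected blow-ups of $G$ are second-order globally synchronizing if and only if $G$ is chordal and has no induced $3$-sun.
\end{theorem}

\noindent
(3) \emph{The obvious enlargements of the two classes fail.} Wu and Brandes \cite[Section~7]{WB1} asked whether global synchronization survives the addition of a universal vertex, and expected that it does.

\begin{theorem}\label{cone}
There is a connected unit interval graph $F$ such that the graph $\widehat F$, obtained by adding a universal vertex, is not globally synchronizing. The graph $\widehat F$ is an interval graph, and its vertices can be covered by three cliques.
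\end{theorem}

The new ingredients are the two-clique inequality (Lemma~\ref{two}) and its two applications in Section~\ref{sec:prim}. Two other steps adapt earlier ideas. The replacement of one side of a rank-one cut by a phasor sum comes from \cite{Wu}. The treatment of degenerate saddles follows Lepsveridze and Zhang \cite{LZ} and O'Keeffe \cite{OK1,OK2}.

\subsection{Structure of the paper}
Sections~\ref{sec:graphs} and~\ref{sec:kura} collect what we need about the graph classes and the dynamics. Section~\ref{sec:geo} proves the two-clique inequality, and Section~\ref{sec:prim} applies it to basic networks. Theorem~\ref{main} is proved in Section~\ref{sec:main}, and Theorems~\ref{claw} and~\ref{cone} in Section~\ref{sec:limits}. Section~\ref{sec:open} lists open problems.

\subsection{Notation}
We write $i\sim j$ for adjacency, and $N(i)$ and $N[i]$ for open and closed neighborhoods. The \emph{phasor} of $i$ is $v_i=(\cos\theta_i,\sin\theta_i)$, and $v_i^\perp$ is its rotation by $\pi/2$. The indicator vector of a set $U$ is $\one_U$. For a real vector $f$ we put $f(U)=\sum_{i\in U}f_i$ and $f^\pm=\max(\pm f,0)$. The entrywise product of matrices is denoted by $\circ$.

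\section{Preliminaries on the graph classes}\label{sec:graphs}

\subsection{Definitions and Characterizations}
A graph is \emph{co-bipartite} if its vertex set is the disjoint union of two cliques, one of which may be empty. It is \emph{chordal} if it has no induced cycle of length at least four. It is a \emph{unit interval graph} if its vertices can be placed on $\R$ so that two are adjacent exactly when their distance is at most one. Numbering the vertices from left to right then gives
\begin{equation}\label{order}
N[i]=\{\ell(i),\ell(i)+1,\dots,r(i)\},\qquad \text{with $\ell$ and $r$ nondecreasing}.
\end{equation}
Each of the sets $\{\ell(i),\dots,i\}$ is a clique.

The \emph{claw} is $K_{1,3}$. The \emph{net} is a triangle $a_1a_2a_3$ with a pendant vertex $b_i$ at each $a_i$. The \emph{$3$-sun} is a triangle together with three pairwise nonadjacent \emph{ears}, each adjacent to the ends of a different side. By a theorem of Wegner and Roberts \cite{Weg,Rob}, a graph is unit interval if and only if it is chordal and has no induced claw, net or $3$-sun.

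A network has \emph{rank-width at most one} if its vertices are the leaves of a tree, with all inner nodes of degree three, in which each edge induces a cut whose block of $A$ has rank at most one. This property passes to principal submatrices.

\begin{lemma}\label{adm}
Basic networks and networks of rank-width at most one are admissible. Admissibility is preserved by taking principal submatrices, and by the rescaling $A\mapsto DAD$ with $D$ a positive diagonal matrix.
\end{lemma}

\begin{proof}
Both graph classes are closed under induced subgraphs, so basic networks are admissible. A network of rank-width at most one on four or more vertices has a split, given by a non-pendant edge of its tree. Every network on at most three vertices is basic: for a triangle take $m_1=(A_{12}A_{13}/A_{23})^{1/2}$ and so on, and the other cases are clear. Heredity is built into the definition. Rescaling changes neither the ranks of blocks nor the property of being basic.
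\end{proof}

\subsection{Claw-free Chordal Graphs}
The structure of claw-free chordal graphs has been studied through clique trees in \cite{Cha}. We prove directly the one fact that Theorem~\ref{claw} needs.

\begin{lemma}\label{net}
A chordal graph with no induced claw or $3$-sun is admissible.
\end{lemma}

\begin{proof}
By the Wegner--Roberts theorem, it suffices to find a split in any such graph $G$ that contains an induced net. Label the net as above.

\emph{Step A. For distinct $i,j,k$, the vertices $b_i$ and $b_j$ lie in different components of $G-N[a_k]$.} Suppose this fails, say for $k=3$. In $G-N[a_3]$, take a shortest path $p_0\dots p_h$ from a vertex adjacent to $a_1$ but not $a_2$ to a vertex adjacent to $a_2$ but not $a_1$. Each inner vertex is adjacent to both of $a_1,a_2$ or to neither. By chordality, some inner vertex $p$ is adjacent to both. As $G$ is claw-free, the neighbors of $a_1$ outside $N[a_3]$ form a clique, and so do those of $a_2$. Hence the path is $p_0\,p\,p_2$, and together with $a_1,a_2,a_3$ it induces a $3$-sun, a contradiction.

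\emph{Step B.} Let $C$ be the component of $G-N[a_3]$ containing $b_1$. Let $U$ be the set of vertices outside $C$ with a neighbor in $C$. Then $a_1\in U\subseteq N(a_3)$, and $U$ is a clique by chordality. Put $V_1=C\cup U$ and $V_2=V\setminus V_1$.

We have $a_3\in V_2$, and $b_2\in V_2$ by Step A. Also $b_3\in V_2$, since $b_3\sim a_3$ and $b_3\not\sim a_1$. Finally $a_2\in V_2$, since a neighbor of $a_2$ in $C$ would be adjacent to $b_2$.

Let $u\in U$. As $u$ has a neighbor in $C$, its neighbors in $V_2$ form a clique. This clique contains $a_3$, so $u\not\sim b_2$. If $u\sim b_3$, then $u\not\sim a_2$, and $C\cup\{u,b_3\}$ joins $b_1$ to $b_3$ outside $N[a_2]$, contrary to Step A. So $u\not\sim b_3$. To avoid a claw at $a_3$ we must then have $u\sim a_2$.

Suppose that $w\in V_2$ is adjacent to $u\in U$ but not to $u'\in U$. Then $w\notin\{a_2,a_3,b_2,b_3\}$, and $w$ is adjacent to $a_2$ and $a_3$. Avoiding a claw at $a_i$ with leaves $w,u',b_i$ forces $w\sim b_i$ for $i=2,3$. But then $w$ is the center of a claw with leaves $u,b_2,b_3$. So no such $w$ exists, and $(V_1,V_2)$ is a split.
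\end{proof}

\section{Preliminaries on the Kuramoto Model}\label{sec:kura}

\subsection{Stationary Points and Convergence}
The Hessian $H=\nabla^2E_A(\theta)$ is given by
\begin{equation}\label{hess}
x^\top Hx=\sum_{\{i,j\}}A_{ij}\ip{v_i}{v_j}(x_i-x_j)^2 .
\end{equation}
A state is an equilibrium if and only if $\sum_jA_{ij}v_j=H_{ii}v_i$ for all $i$. We use three known facts.
\begin{enumerate}
\item[(F1)] Every trajectory of \eqref{flow} converges to an equilibrium \cite{Loj}.
\item[(F2)] The initial states whose limit has a negative Hessian eigenvalue form a null set \cite[Lemma~A.1]{GLPR}.
\item[(F3)] If a nonconstant trajectory $x(t)$ of a real analytic gradient flow in Euclidean space tends to $0$, then $x(t)/|x(t)|$ converges \cite{KMP}.
\end{enumerate}

\subsection{Square States}
Call $\theta$ a \emph{square state} if $\ip{v_i}{v_j}\in\{0,1\}$ for every edge $ij$.

\begin{lemma}\label{antipodal}
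If the phase difference along every edge at an SOSP is a multiple of $\pi/2$, then the SOSP is a square state.
\end{lemma}

\begin{proof}
In \eqref{hess}, take for $x$ the indicator of all vertices with a given phasor. The result is minus the total weight of the edges joining them to vertices with the opposite phasor. This weight must therefore vanish.
\end{proof}

The next proposition shows that square states are harmless. For dense unweighted graphs, the third-order descent in (b) appears in \cite{LZ} and the conclusion of (c) in \cite{OK1,OK2}. The zero-trace observation and the comparison of trajectories by cones used below are taken from O'Keeffe's work. We give a full proof because we need arbitrary weights and have no degree bound.

\begin{proposition}\label{square}
Let $\theta^*$ be a nonsynchronized square equilibrium of a connected network. Then:
\begin{enumerate}
\item[(a)] the network has an induced cycle of length at least four;
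\item[(b)] $\theta^*$ is not a local minimum;
\item[(c)] the initial states whose trajectories tend to a point of $\theta^*+\R\one$ form a null set.
\end{enumerate}
\end{proposition}

\begin{proof}
For an edge $ij$, write $i\to j$ if $\theta_j^*-\theta_i^*\equiv\pi/2 \pmod{2\pi}$. At least one edge is oriented in this way. The equilibrium equations say that the incoming and outgoing weights are equal at every vertex.

(a) Give each edge its phase increment in $\{0,\pm\pi/2\}$. By the balance of weights there is a directed cycle, and its total increment is nonzero. A shortest cycle with nonzero total increment has no chord. Its total increment is a multiple of $2\pi$, so its length is at least four.

(b) Call the components of the subgraph of unoriented edges \emph{clusters}. There are at least two. At $\theta^*$ we have $H\succeq0$, and $\ker H$ consists of the vectors that are constant on clusters. Moreover,
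\[
\nabla^2E_A(\theta^*+y)=H+T(y)+O(|y|^2),\qquad
z^\top T(y)z=-\sum_{i\to j}A_{ij}(y_j-y_i)(z_j-z_i)^2 .
\]
Let $u\in\ker H$ be nonconstant, and consider the matrix $(\one_C^\top T(u)\one_{C'})$ indexed by clusters. Its trace is $-2\sum_{i\to j}A_{ij}(u_j-u_i)$, which is zero by the balance of weights. By connectivity, $u$ differs on some two adjacent clusters. All edges between them have the same orientation, so the corresponding entry is nonzero. Hence
\begin{equation}\label{neg}
T(u)\text{ takes a negative value on }\ker H .
\end{equation}
On $\ker H$ we have $E_A(\theta^*+u)-E_A(\theta^*)=\sum_{i\to j}A_{ij}\sin(u_j-u_i)$. This function is odd, and its cubic part is nonzero by \eqref{neg}. So it takes negative values arbitrarily close to $0$.

(c) The flow preserves $\sum_i\theta_i$ and commutes with common rotations. We may therefore work with $x=\theta-\theta^*$ in $W=\one^\perp$. Put $Z=\ker H\cap W\neq\{0\}$.

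We first record how two trajectories are compared. Fix a subspace $Z_0\ne\{0\}$ of $W$. Write $\delta=\delta_0+\delta_1$ according to $W=Z_0\oplus Z_0^\perp$, and put $q(\delta)=|\delta_0|^2-|\delta_1|^2$. The difference $\delta(t)$ of two trajectories satisfies $\dot\delta=-L\delta$, where $L$ is the average of the Hessian over the segment joining them. Since $L$ is symmetric,
\begin{equation}\label{qdot}
\dot q=-2\delta_0^\top L\delta_0+2\delta_1^\top L\delta_1 .
\end{equation}
A set on whose differences $q\le0$ is the graph of a Lipschitz map from a subset of $Z_0^\perp$ to $Z_0$. Such a set is null.

Now let $x(t)\to0$ be a nonconstant trajectory. By (F3), $x(t)/|x(t)|$ tends to a unit vector. There are two cases.

\emph{Case 1: the limit is not in $Z$.} From $\frac{d}{dt}|x|^2=-2x^\top Hx+O(|x|^3)$ we see that $x(t)$ decays exponentially. So $|x(t)|=o(e^{-\kappa t})$ for some rational $\kappa>0$ smaller than all positive eigenvalues of $H$. Take $Z_0=Z$. In a small ball about $0$, the Hessian form is at most $\kappa|z|^2$ on $Z$ and at least $\kappa|z|^2$ on $Z^\perp$. For two trajectories that stay in this ball, \eqref{qdot} gives $\dot q\ge-2\kappa q$. If both are $o(e^{-\kappa t})$, this forces $q\le0$ initially. So the starting points of such trajectories form a null set.

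\emph{Case 2: the limit is in $Z$.} Fix a unit vector $u\in Z$. Let $Z_0$ be the span of the eigenvectors with negative eigenvalue of the form $T(u)$ restricted to $Z$. It is nonzero by \eqref{neg}, since $T(u)\one=0$. Choose $\kappa>0$ so that these eigenvalues are at most $-2\kappa$.

Any $z\in Z_0^\perp$ is a sum $z_1+z_2$ with $z_1\in Z$, $z_1^\top T(u)z_1\ge0$ and $z_2\perp Z$. If $\lambda$ is the least positive eigenvalue of $H$, then for small $\rho>0$,
\[
z^\top(H+\rho T(u))z\ge\tfrac\lambda2|z_2|^2-2\rho\|T(u)\|\,|z_1||z_2|\ge-O(\rho^2)|z|^2 .
\]
Write $\rho(y)=\ip yu$ and consider the open convex set
\[
\mathcal C_u=\{y\in W:\ 0<\rho(y)<\varepsilon,\ |y-\rho(y)u|<\varepsilon\rho(y)\}.
\]
On $\mathcal C_u$ the Hessian equals $H+\rho T(u)+O(\varepsilon\rho)$. For small $\varepsilon=\varepsilon(u)$, its form is therefore at most $-\kappa\rho|z|^2$ on $Z_0$ and at least $-\kappa\rho|z|^2$ on $Z_0^\perp$. For two trajectories that stay in $\mathcal C_u$, \eqref{qdot} gives $\dot q\ge2\kappa\bar\rho q$, where $\bar\rho>0$ is the average of $\rho$ over the segment. If both tend to $0$, this forces $q\le0$ initially. Again the starting points form a null set. By compactness of the unit sphere of $Z$, there are finitely many sets $\mathcal C_u$ such that every trajectory in Case 2 eventually stays in one of them.

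Thus every nonconstant trajectory tending to $0$ lies, at some integer time, in one of countably many fixed null sets. The time maps of the flow are diffeomorphisms, so (c) follows.
\end{proof}

\section{Vector Geometry of Two Cliques}\label{sec:geo}

In this section and the next, $G$ is a connected graph, $A=G(m)$, and $\theta$ is an SOSP. Put
\[
d_i=1+H_{ii}/m_i^2\ \ge1,\qquad S=\operatorname{diag}(d)-K,\qquad \Gamma_{ij}=\ip{v_i}{v_j},
\]
where $K$ is the adjacency matrix of $G$ plus the identity. The equilibrium equations become $\sum_{j\in N[i]}m_jv_j=d_im_iv_i$. Equivalently,
\begin{equation}\label{ker}
\bigl(m_i\ip{e}{v_i}\bigr)_{i\in V}\in\ker S\qquad\text{for every }e\in\R^2 .
\end{equation}
Also $H_{ij}=m_im_jS_{ij}\Gamma_{ij}$, so $S\circ\Gamma\succeq0$. By the Schur product theorem,
\[
P:=S\circ\Gamma\circ\Gamma\succeq0 .
\]
This amounts to testing the Hessian on multiples of $\cos\theta$ and $\sin\theta$, as in \cite{LXB,KST}. When the test is restricted to two cliques, the phases can be eliminated altogether.

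\begin{lemma}[Two-clique inequality]\label{two}
Let $X$ and $Y$ be disjoint cliques of $G$, and let $\phi\ge0$ be supported on $X\cup Y$. Then
\begin{equation}\label{twoeq}
\sum_i d_i\phi_i^2\ \ge\ 2\sum_{x\in X,\ y\in Y,\ x\sim y}\phi_x\phi_y .
\end{equation}
If equality holds, then $v_i\perp v_j$ for every edge $ij$ with $\phi_i=0<\phi_j$, and the matrices
\[
M_X=\sum_{x\in X}\phi_x\,v_xv_x^\top,\qquad M_Y=\sum_{y\in Y}\phi_y\,v_y^\perp(v_y^\perp)^\top
\]
are equal.
\end{lemma}

\begin{proof}
Below, $x$ ranges over $X$ and $y$ over $Y$, and $\|\cdot\|$ is the Frobenius norm. Since $X$ and $Y$ are cliques,
\[
\phi^\top P\phi=\sum_id_i\phi_i^2-\|M_X\|^2-\|M_Y\|^2-2\sum_{x\sim y}\phi_x\phi_y\cos^2(\theta_x-\theta_y).
\]
Also $\operatorname{tr}(M_XM_Y)=\sum_{x,y}\phi_x\phi_y\sin^2(\theta_x-\theta_y)$. Combining the two identities gives
\[
\sum_id_i\phi_i^2-2\sum_{x\sim y}\phi_x\phi_y
=\phi^\top P\phi+\|M_X-M_Y\|^2+2\sum_{x\not\sim y}\phi_x\phi_y\sin^2(\theta_x-\theta_y).
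\]
All three terms on the right are nonnegative. In the case of equality, $M_X=M_Y$ and $P\phi=0$. If $\phi_i=0$, then row $i$ of the last equation reads $\sum_{j\sim i}\phi_j\ip{v_i}{v_j}^2=0$.
\end{proof}

\section{Synchronization Primitives}\label{sec:prim}

\subsection{Co-bipartite Graphs}

\begin{proposition}\label{cobip}
If $G$ is co-bipartite, then $\theta$ is a square state.
\end{proposition}

\begin{proof}
By Lemma~\ref{antipodal}, it suffices to show that all phases are congruent modulo $\pi/2$. This is clear if the phasors are collinear, so assume they are not. Then $\dim\ker S\ge2$ by \eqref{ker}. The least eigenvalue of $S$ is simple by the Perron--Frobenius theorem, so it is negative. Hence $S$ is negative semidefinite on a subspace of dimension three.

Let $V=X\sqcup Y$ with $X$ and $Y$ cliques. The subspace just found contains a vector $g\ne0$ with $g(X)=g(Y)=0$. Let $B$ be the adjacency matrix of the edges between $X$ and $Y$, and put $R=\operatorname{diag}(d)-B$. Then $S=R-\one_X\one_X^\top-\one_Y\one_Y^\top$, so
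\[
0\ge g^\top Sg=g^\top Rg=(g^+)^\top Rg^++(g^-)^\top Rg^-+2(g^+)^\top Bg^- .
\]
The first two terms on the right are nonnegative by Lemma~\ref{two}, and the third is clearly nonnegative. So both $g^+$ and $g^-$ attain equality in \eqref{twoeq}. Both are nonzero and $d>0$, so each of their supports meets both cliques. Choose $x^\pm\in X$ and $y^\pm\in Y$ in the support of $g^\pm$.

Each $i\in X$ lies outside the support of $g^+$ or of $g^-$. By the equality case of Lemma~\ref{two}, $v_i$ is then orthogonal to $v_{x^+}$ or to $v_{x^-}$, respectively. In particular $v_{x^+}\perp v_{x^-}$, and all phases in $X$ are congruent modulo $\pi/2$. The same holds in $Y$.

Finally take $\phi=g^+$. Every phasor contributing to $M_X$ is orthogonal to $v_{x^-}$, so the range of $M_X$ is $\R v_{x^+}$. The range of $M_Y=M_X$ contains $v_{y^+}^\perp$. Thus $v_{y^+}\perp v_{x^+}$, which links the phases of the two cliques.
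\end{proof}

\subsection{Unit Interval Graphs: a Prototype Example}
For unit interval graphs we show that a vector in $\ker S$ is determined by its first entry. Consider the graph on $\{1,\dots,6\}$ with $i\sim j$ when $0<|i-j|\le2$. Suppose that $Sf=0$, $f_1=0$ and $f_2=1$. The first four rows give
\[
f_3=-1,\qquad f_4=d_2,\qquad f_5=-d_2-d_3,\qquad f_6=d_2d_4+d_3 .
\]
The fifth row now reads $d_5f_5=d_2d_4-1$. The left side is negative. The right side is nonnegative, by Lemma~\ref{two} for the cliques $\{2\}$ and $\{4\}$. So no such $f$ exists.

In this example the signs keep alternating, and the solution cannot stop at the right end. In general we prove that every nonzero entry is followed by a neighbor of the same sign.

\subsection{Unit Interval Graphs: General Case}

\begin{proposition}\label{unit}
If $G$ is a unit interval graph, then $\theta$ is synchronized.
\end{proposition}

\begin{proof}
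Number the vertices as in \eqref{order}. We show that $Sf=0$ and $f_1=0$ imply $f=0$. Applying this to \eqref{ker} with $e=v_1^\perp$ gives $v_i=\pm v_1$ for all $i$. Lemma~\ref{antipodal} and connectivity then finish the proof.

Suppose that $f\ne0$. Write $f[a,b]=\sum_{a\le j\le b}f_j$, so that
\begin{equation}\label{row}
d_if_i=f[\ell(i),r(i)]\qquad\text{for all }i .
\end{equation}
Call a vertex positive or negative according to the sign of $f$ there. Let $s$ be a vertex with $f_s\neq0$, of sign $\sigma$. A \emph{gate} for $s$ is an integer $t$ with $s\le t<r(s)$ such that
\[
\sigma f[\ell(x),t]\le0\qquad\text{for every vertex $x\le s$ of sign $\sigma$ with $r(x)>t$}.
\]
If $s$ has a gate $t$, then the case $x=s$ and \eqref{row} give $\sigma f[t+1,r(s)]>0$. So \emph{a vertex with a gate has a later neighbor of the same sign}. In particular, the last vertex with $f\ne0$ has no gate.

Let $s$ be the first vertex with $f_s\neq0$ that has no gate. Replacing $f$ by $-f$ if necessary, assume that $s$ is negative.

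\emph{Step A. Some vertex before $s$ is positive.}
Suppose not. Let $k\ge1$ be maximal with $f_1=\dots=f_k=0$, and put $t=r(k)$. Connectivity gives $t>k$, and \eqref{row} at $k$ gives $f[1,t]=0$. Since $f_{k+1}<0$ and $f\le0$ on $\{1,\dots,s\}$, we have $t>s$. Every negative $x\le s$ is therefore adjacent to $k$, so $f[\ell(x),t]=f[1,t]=0$. Finally $r(s)\ge t$, and equality would give $d_sf_s=0$. Thus $t$ is a gate for $s$, a contradiction.

\emph{Step B. Put $c=\ell(s)-1$. Every positive $y$ with $c<y<s$ satisfies}
\begin{equation}\label{left}
d_yf_y<\sum_{x\le c,\ x\sim y}f_x^+ .
\end{equation}
Note that $s\le r(y)\le r(s)$. We first find a vertex $z$ with $y<z\le s$ and $f[\ell(z),r(y)]<0$. If $r(y)=r(s)$, take $z=s$. Otherwise we use that $r(y)$ is not a gate for $s$. This provides a negative $z\le s$ with $r(z)>r(y)$ and $f[\ell(z),r(y)]<0$, and $z>y$ because $r$ is nondecreasing. In both cases $\ell(y)\le\ell(z)\le c+1$. Hence
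\[
d_yf_y=f[\ell(y),\ell(z)-1]+f[\ell(z),r(y)]<f^+[\ell(y),c],
\]
which is \eqref{left}.

\emph{Step C. Choice of two cliques.}
Let $y_0$ be the last positive vertex before $s$. It has a gate, hence a later positive neighbor, and this neighbor lies beyond $s$. So $y_0\sim s$, that is, $y_0>c$. By \eqref{left}, $y_0$ has a positive neighbor in $\{1,\dots,c\}$. Let $x_0$ be the last positive vertex in $\{1,\dots,c\}$. Then $r(x_0)\ge y_0>c$.

Let $t_0$ be a gate for $x_0$, and put $t=\max(t_0,c)$, so that $t<r(x_0)$. Define
\[
X=\{x\le c:\ f_x>0,\ r(x)>t\},\qquad Y=\{y:\ t<y<s,\ f_y>0\}.
\]
These sets are disjoint, and $x_0\in X$. They are cliques, since $X\subseteq\{\ell(t+1),\dots,t+1\}$ and $Y\subseteq\{\ell(s),\dots,s\}$.

\emph{Step D. The contradiction.}
Let $x\in X$. No vertex $j$ with $t_0<j\le t$ is positive, by the choice of $x_0$. Since $t_0$ is a gate for $x_0$, it follows that $f[\ell(x),t]\le f[\ell(x),t_0]\le0$. Also $r(x)<s$, because $x<\ell(s)$. So \eqref{row} gives
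\[
d_xf_x\le f[t+1,r(x)]\le\sum_{y\in Y,\ y\sim x}f_y .
\]
The case $x=x_0$ shows that $Y\ne\emptyset$. Now let $y\in Y$. Any positive neighbor $x\le c$ of $y$ has $r(x)\ge y>t$, so it belongs to $X$. Thus \eqref{left} gives
\[
d_yf_y<\sum_{x\in X,\ x\sim y}f_x .
\]
Multiply these inequalities by $f_x$ and $f_y$ respectively, and sum. The result contradicts Lemma~\ref{two} for the restriction $\phi$ of $f$ to $X\cup Y$.
\end{proof}

\section{Main Proof: Induction over Splits}\label{sec:main}

\begin{proposition}\label{all}
Every SOSP of an admissible network is a square state.
\end{proposition}

\begin{proof}
We use induction on $|V|$. Components can be treated separately, so let $A$ be connected. If $A$ is prime, then it is basic, and Proposition~\ref{cobip} or~\ref{unit} applies. Otherwise there is a split with $A[V_1,V_2]=pq^\top$, where $p,q\ge0$ are nonzero. At an SOSP $\theta$, put
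\[
\alpha=\sum_{i\in V_1}p_iv_i,\qquad\beta=\sum_{j\in V_2}q_jv_j .
\]

Form a smaller network $A'$ from $A[V_1,V_1]$ by adding one vertex with phasor $\beta/|\beta|$, joined to each $i\in V_1$ with weight $p_i|\beta|$. If $\beta=0$, add no vertex. This network is a rescaled principal submatrix of $A$, so it is admissible by Lemma~\ref{adm}. As functions of the phases on $V_1$ alone, $E_A$ and $E_{A'}$ differ by a constant. Since $E_{A'}$ is invariant under common rotations, the state we have defined is an SOSP of $A'$.

By induction, every edge inside $V_1$ has $\ip{v_i}{v_k}\in\{0,1\}$. Moreover, every $i\in V_1$ with $p_i>0$ satisfies
\[
\ip{v_i}{\beta}=0\qquad\text{or}\qquad \beta\neq0\ \text{ and }\ v_i=\beta/|\beta| .
\]
The corresponding statements hold for $V_2$ and $\alpha$.

It remains to consider an edge $ij$ with $i\in V_1$ and $j\in V_2$. Suppose first that $\ip{v_i}\beta=0$, and let $C=\{k\in V_1:v_k=v_i\}$. The edges from $C$ to $V_1\setminus C$ join orthogonal phasors, so \eqref{hess} gives
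\[
\one_C^\top H\one_C=p(C)\ip{v_i}\beta=0 .
\]
Since $H\succeq0$, we get $H\one_C=0$. Row $j$ of this equation is $q_j\,p(C)\ip{v_i}{v_j}=0$, so $v_i\perp v_j$. The case $\ip{v_j}\alpha=0$ is symmetric.

In the remaining case, $v_i=\beta/|\beta|$ and $v_j=\alpha/|\alpha|$. Summing the equilibrium equations $\sum_lA_{kl}\sin(\theta_l-\theta_k)=0$ over $k\in V_1$ shows that $\alpha$ and $\beta$ are parallel. So $v_i=\pm v_j$. Lemma~\ref{antipodal} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{all}, every SOSP is a square equilibrium. Part (b) therefore follows from Proposition~\ref{square}(a), and the statement about local minima from Proposition~\ref{square}(b). By (F1) and (F2), almost every trajectory tends to an SOSP. A connected network has only finitely many square states up to common rotations and shifts by $2\pi\mathbb Z^V$. By Proposition~\ref{square}(c), the nonsynchronized ones together attract a null set.
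\end{proof}

Corollary~\ref{classes} follows from Lemma~\ref{adm}, since unit interval graphs are chordal.

\section{Limits of the Theorem}\label{sec:limits}

\subsection{Claw-free Graphs}

\begin{proof}[Proof of Theorem~\ref{claw}]
The claw, the $3$-sun and the cycles of length at least four have no closed twins. So if $G$ contains none of them as an induced subgraph, neither does any blow-up of $G$. Sufficiency now follows from Lemma~\ref{net} and Theorem~\ref{main}(b).

Conversely, an induced cycle of length $k\ge4$ is itself a blow-up of $G$. On it, $\theta_j=2\pi j/k$ is an equilibrium whose edge cosines are nonnegative, hence a nonsynchronized SOSP.

Suppose that $G$ contains an induced $3$-sun. Keep only this sun, and double each ear. Place the triangle at the angles $0,2\pi/3,4\pi/3$, and place each ear vertex midway between its two neighbors in the triangle. This is an equilibrium. In \eqref{hess}, a side $ij$ of the triangle contributes $-\frac12(x_i-x_j)^2$. Each of its two ear vertices $w$ contributes
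\[
\tfrac12(x_i-x_w)^2+\tfrac12(x_j-x_w)^2\ge\tfrac14(x_i-x_j)^2 .
\]
The edges between twins contribute nonnegative terms. So the state is a nonsynchronized SOSP.
\end{proof}

\subsection{Adding a Universal Vertex}

\begin{proof}[Proof of Theorem~\ref{cone}]
Let $F$ be the blow-up of a six-vertex path with cliques $C_1,\dots,C_6$ of sizes $M^2,M,M,M,M,M^2$, where $M$ is a large integer. Placing $C_k$ at the point $k$ shows that $F$ is a unit interval graph. Add a universal vertex $0$. The resulting graph $\widehat F$ is an interval graph. It is covered by the cliques $C_1\cup C_2$, $\{0\}\cup C_3\cup C_4$ and $C_5\cup C_6$.

Consider states with phase $\psi_0$ at $0$ and phase $\psi_k$ throughout $C_k$. Put $\eta_k=\psi_{k+1}-\psi_k$ for $0\le k\le5$, and $\eta_6=2\pi+\psi_0-\psi_6$. With $h(s)=1-\cos s$, the energy divided by $M^2$ is
\[
\Phi_M=M\bigl(h(\eta_1)+h(\eta_5)\bigr)+\sum_{k\in\{0,2,3,4,6\}}h(\eta_k)+\frac1M\sum_{k=2}^5h(\psi_k-\psi_0).
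\]
Minimize $\Phi_M$ over the compact set
\[
\Omega=\Bigl\{\eta:\ \sum_k\eta_k=2\pi,\ |\eta_k|\le4\pi/9\text{ for all }k\Bigr\}.
\]
Let $\eta^*$ have $\eta_1^*=\eta_5^*=0$ and all other entries equal to $2\pi/5$. It lies in the relative interior of $\Omega$. By comparison with $\eta^*$, any limit point of minimizers as $M\to\infty$ satisfies $\eta_1=\eta_5=0$ and $\sum_kh(\eta_k)\le5h(2\pi/5)$. Since $h$ is strictly convex on $[-4\pi/9,4\pi/9]$, the only such point of $\Omega$ is $\eta^*$.

For large $M$ the minimizer is therefore interior, and it is not synchronized. The Hessian of $\Phi_M$ there is positive definite in $\eta$, because $h''\ge\cos(4\pi/9)>0$ on the relevant interval and the last sum contributes $O(1/M)$.

Let $\theta$ be the corresponding state of $\widehat F$. The vertices of one clique $C_k$ have equal partial derivatives of the energy, so $\theta$ is an equilibrium. Its Hessian $H$ preserves the space of vectors that are constant on each $C_k$, and is positive definite there modulo $\one$. On the zero-sum vectors supported in $C_k$, it acts as the scalar $H_{ii}+1$, for any $i\in C_k$. This scalar is positive, because
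\[
0\le\one_{C_k}^\top H\one_{C_k}=|C_k|\bigl(H_{ii}+1-|C_k|\bigr).
\]
So $H$ is positive definite modulo $\one$, and the rotations of $\theta$ attract an open set of initial states.
\end{proof}

\section{Summary and Open Problems}\label{sec:open}

Second-order stationarity bounds the coupling between any two disjoint cliques by an inequality in which the phases do not appear explicitly. On connected unit interval and co-bipartite graphs, this inequality forces every SOSP to be a square state. That property survives gluing along rank-one cuts, and it is enough for global synchronization.

Unit interval graphs and co-bipartite graphs are both claw-free cocomparability graphs, that is, claw-free incomparability graphs of partial orders. We do not know whether every connected graph in this larger class is globally synchronizing. It would also be interesting to settle the case of bipartite permutation graphs, where Lemma~\ref{two} gives no information. Finally, one may ask for a version of Theorem~\ref{claw} without the claw-free hypothesis. The proof of Theorem~\ref{cone} shows that further subgraphs must then be excluded, among them a six-vertex path with a universal vertex.

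\end{document}
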